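# How Much Probabilistic Inference Does an Influence Diagram Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the demands that influence diagram (ID) evaluation places on a Bayesian network (BN) inference engine. Zhang (1998) showed that a polynomial sequence of calls to the engine suffices when every decision has few relevant parents. We determine the complexity of such IDs. One exact call is always enough, and evaluation is complete for $\mathrm{P}^{\#\mathrm{P}[1]}$, even when no decision has more than one binary relevant parent. It is therefore harder than the decision version of BN inference, unless PP contains the polynomial hierarchy. We also find, up to constant factors, the number of rounds needed by reductions that copy tables and only ask which of two probabilities is larger.

## 1 Introduction

An influence diagram (Howard and Matheson 1984) describes a sequence of decisions made under uncertainty. Removing its decisions and utilities leaves a Bayesian network. Since good inference algorithms exist for BNs, it is attractive to let them do the probabilistic work in evaluating IDs.

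Cooper (1988) and Shachter and Peot (1992) gave reductions of this kind. Zhang (1998) made the inference problems smaller by splitting off one *tail* for each decision and keeping only the decision's *relevant parents*. His reduction takes polynomial time, apart from the inference, when the resulting tables have polynomial size. We call such IDs *narrow*.

All three methods consult the engine once for each decision, and wait for the answers before going on. They use the answers differently. Shachter and Peot need to know only which of several probabilities is largest, whereas Zhang uses the numbers themselves. Is the waiting necessary, and are the numbers necessary? In particular, can a narrow ID be turned into one BN whose most probable answer is the best first action?

We show that a reduction can give up the waiting or the numbers, but not both.

1. One exact marginal of one BN suffices to evaluate a narrow ID. The treewidth of that BN is essentially that of the hardest problem in Zhang's decomposition.
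2. Evaluating narrow IDs is complete for $\mathrm{P}^{\#\mathrm{P}[1]}$, the class of problems solvable in polynomial time with one counting query. One binary relevant parent per decision is enough for this. With no relevant parents, the problem is PP-complete, like BN inference.
3. A reduction that copies probability tables and only compares probabilities needs $\Theta(k)$ rounds for $k$ decisions. This bound is unconditional. We also give tight bounds for three natural subclasses.

As a by-product, finite-horizon Markov decision processes are P-complete even with two states and two actions.

Section 2 reviews Zhang's decomposition. Section 3 constructs the diagrams behind the main lower bounds, and Section 4 proves the first two results. Section 5 gives an example, which Section 6 uses to prove the third. Earlier work is discussed in Section 7, and Section 8 concludes.

## 2 Influence diagrams and reductions

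An ID is an acyclic graph with random nodes, decision nodes $d_1,\dots,d_k$, and childless value nodes. We write $\pi_x$ for the parents of $x$ and $\Omega_X$ for the configurations of a set $X$. A random node has a conditional probability table (CPT), and a value node $v$ has a utility function $f_v(\pi_v)$. We assume *no-forgetting*: $d_i$ and its parents are parents of $d_{i+1}$.

A policy gives each decision as a function of its parents. It is optimal if it maximizes the expected sum of the utilities. An ID without decisions is a *value network*. Tables are listed explicitly, numbers are rationals written in binary, and $n$ is the length of the input.

### 2.1 Tails and relevant parents

Let $d$ be the last decision. The following notions are from Zhang (1998).

- The *downstream set* $X_2$ consists of the nodes reachable from $d$ in the moral graph without entering $\pi_d$. Its value nodes form the set $V_2$.
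- The set $\pi_{d,2}$ consists of the members of $\pi_d$ with a parent in $X_2$. They are all random nodes.
- The set $\pi_{d,r}$ of *relevant parents* consists of $\pi_{d,2}$ and the members of $\pi_d$ with a child in $(\pi_{d,2}\cup X_2)\setminus\{d\}$.
- The *reduced tail* $\mathcal T$ is the BN on $\pi_{d,r}\cup(X_2\setminus V_2)$ in which $d$ and the nodes of $\pi_{d,r}\setminus\pi_{d,2}$ are uniform roots. The other nodes keep their CPTs.

The evaluation functional is

$$e_d(\pi_{d,r},d)=\sum_{v\in V_2}\sum_{\pi_v}P_{\mathcal T}(\pi_v\mid\pi_{d,r},d)\,f_v(\pi_v).\tag{1}$$

We set it to zero when the condition has probability zero. Such a configuration is impossible under every policy.

To form the *augmented body*, delete the nodes of $X_2$ that are not ancestors of $\pi_{d,2}$, and add a value node with parents $\pi_{d,r}$ and utility $\max_d e_d$. Zhang's **decomposition theorem** says that the augmented body has the same optimal expected utility as the original ID. It also says that any optimal policy of the body, together with the rule $\arg\max_d e_d$, is optimal for the original ID.

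Repeating the construction defines the relevant parents of every decision from the graph alone. Zhang has a further step that simplifies the body, which we do not use.

Fix a constant $c\ge1$. An ID is *narrow* if every table $e_d$ has at most $n^c$ entries. We study two problems about narrow IDs.

- VALUE: is the optimal expected utility at least a given $\theta$?
- ACTION: given that $d_1$ has no parents, does some optimal policy start with a given action?

### 2.2 Calls and tests

A *call* gives the engine a BN with a binary node $x$ and receives $P(x=1)$ exactly. A *test* gives it a BN with binary nodes $x,y$ and receives only the sign of $P(x=1)-P(y=1)$.

A test can compare two posteriors under the same evidence, by adding nodes for the two conjunctions. It can also compare the expected values of two value networks. To do so, rescale all utilities into $[0,1]$, treat them as probabilities of binary nodes as Cooper does, and average these nodes along a chain.

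We use three known facts.

- A call can be answered with one $\#\mathrm P$ query, and a test with PP queries. Deciding whether $P(x=1)\ge\theta$ is PP-complete (Roth 1996; Littman *et al* 2001).
- PP is closed under polynomial-time reductions that make a constant number of rounds of parallel queries (Fortnow and Reingold 1996).
- The polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P[1]}$ (Toda 1991). Relative to some oracle, even $\mathrm P^{\mathrm{NP}}$ is not contained in PP (Beigel 1994).

## 3 Distance theorem

We want an ID to perform an arbitrary computation on the digits of a probability $p$. The obstacle is convexity. If $p$ enters only through a final payoff, the optimal expected utility is a maximum of linear functions of $p$, so it cannot oscillate. We get around this by making the maximum follow a parabola, and then subtracting the parabola with a second copy of the network.

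### 3.1 Chain diagrams

Let $k\ge2$, and let $c_1,\dots,c_k$ be positive rationals whose partial sums $C_i=c_1+\dots+c_i$ satisfy

$$c_i\ge C_{i-1}\qquad(2\le i\le k).\tag{2}$$

Let $\mathcal B$ be a BN consisting of a binary node $x$ and its ancestors, and let $\alpha,\beta$ be rationals.

> Procedure `chain`$(c_1,\dots,c_k;\mathcal B,\alpha,\beta)$:
>
> 1. Create a decision $d_1\in\{0,1\}$, a random node $s_1$ equal to $d_1$, and a value node $v_1$ with utility $-c_1^2d_1$.
> 2. For $i=2,\dots,k$, create a decision $d_i\in\{-1,1\}$ that observes all earlier decisions and $s_1,\dots,s_{i-1}$. Create a random node $s_i\in\{0,1\}$ and a value node $v_i$, both with parents $s_{i-1},d_i$, where
> $$P(s_i=1\mid s_{i-1},d_i)=\frac{c_i+d_is_{i-1}C_{i-1}}{C_i},\qquad f_{v_i}=-c_i^2-2d_is_{i-1}c_iC_{i-1}.$$
> 3. Add two unobserved, disjoint copies of $\mathcal B$, with output nodes $x$ and $x'$. Add a value node $v_*$ with utility
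> $$2C_ks_k(\alpha x+\beta)-(\alpha x+\beta)(\alpha x'+\beta).$$
> 4. Return the resulting ID.

Condition (2) ensures that the transition probabilities lie in $[0,1]$. For $b\in\{0,1\}$, define

$$\Lambda_b=\{\,c_k\pm c_{k-1}\pm\dots\pm c_2\pm bc_1\,\},$$

where the signs are chosen independently.

**Theorem 1** (Distance Theorem). *Let $z=\alpha P_{\mathcal B}(x=1)+\beta$. In the chain diagram, the only relevant parent of $d_i$ is $s_{i-1}$, for each $i\ge2$. The largest expected utility of a policy with $d_1=b$ is*

$$-\min_{y\in\Lambda_b}(y-z)^2.$$

*Proof.* The downstream set of $d_k$ consists of $d_k,s_k,v_k,v_*$ and the copies of $\mathcal B$. For $i<k$, by backward induction, the downstream set of $d_i$ consists of $d_i,s_i,v_i$ and the value node left by $d_{i+1}$, whose only parent is $s_i$. No parent of $d_i$ has a parent in this set. The only parent of $d_i$ with a child in it, other than $d_i$ itself, is $s_{i-1}$. This proves the first claim.

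Fix $d_1=b$. By the decomposition theorem, it suffices to consider rules in which $d_i$ depends only on $s_{i-1}$. When $s_{i-1}=0$, the action has no effect. So a policy is described by the signs $\tau_i$ that it plays when $s_{i-1}=1$.

Put $y_i=C_iP(s_i=1)$. Then

$$y_1=bc_1,\qquad y_i=c_i+\tau_iy_{i-1}.$$

The expected utility of $v_1$ is $-y_1^2$. That of $v_i$ is

$$-c_i^2-2\tau_ic_iy_{i-1}=y_{i-1}^2-y_i^2.$$

The nodes $s_k,x,x'$ are independent, so the expected utility of $v_*$ is $2y_kz-z^2$. The total telescopes to $-(y_k-z)^2$. Finally,

$$y_k=c_k+\tau_kc_{k-1}+\tau_k\tau_{k-1}c_{k-2}+\dots+\tau_k\cdots\tau_2\,bc_1,$$

which ranges over all of $\Lambda_b$. ∎

### 3.2 Circuits as subset sums

A sequence of positive integers is *superincreasing* if each term exceeds the sum of the earlier ones. Karloff and Ruzzo (1989) showed that subset sum is P-complete for such sequences. We need a version of their result in which the sequence does not depend on the circuit's input, and the target is an affine function of that input.

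**Lemma 1.** *Let $\Gamma$ be a circuit of NAND gates whose inputs are the $\ell$ binary digits of an integer $N$. From $\Gamma$ one can compute, in logarithmic space, a superincreasing sequence $a_1,\dots,a_K$ and integers $E,T$ with the following property. For $0\le N<2^\ell$, the circuit accepts $N$ if and only if $EN+T$ is a subset sum of the sequence.*

*Proof.* Let the gates be numbered $1,\dots,G$ so that gate 1 is the output and each gate reads only inputs or gates with larger numbers. Introduce 0–1 unknowns $b_0,\dots,b_{\ell-1}$ for the inputs and $g_i,h_i$ for gate $i$. Let $u_i,u_i'$ denote the unknowns, of the form $b_j$ or $g_j$, that gate $i$ reads. Consider the equations

$$g_1=1,\qquad 2g_i+h_i+u_i+u_i'=3\quad(1\le i\le G),\qquad\sum_j2^jb_j=N,$$

numbered $0,1,\dots,G+1$. The equation for gate $i$ can be solved for $h_i$ exactly when $g_i$ is the NAND of $u_i$ and $u_i'$. So the system is solvable exactly when $\Gamma$ accepts $N$.

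Multiply equation $i$ by $8^i$ and add the results. Both sides of equations $0,\dots,G$ lie between 0 and 5, so no carries occur and the sum is equivalent to the system. Its right side is $EN+T$, where $E=8^{G+1}$ and $T=1+3\sum_{i=1}^G8^i$.

List the coefficients of the left side in the order $h_1,g_1,\dots,h_G,g_G,b_0,\dots,b_{\ell-1}$. The unknowns before $h_i$ occur only in equations below $i$, so their coefficients total at most $5(8^i-1)/7<8^i$. The coefficient of $h_i$ is $8^i$, and that of $g_i$ is at least $2\cdot8^i$. The coefficients before $b_j$ total at most $(2^j-1)E+5(E-1)/7<2^jE$, and that of $b_j$ is at least $2^jE$. The sequence is thus superincreasing. ∎

## 4 Evaluating narrow IDs

### 4.1 One call suffices

In the decomposition, the result of one stage affects later stages only through the utility function of a new value node. Equation (1) is linear in the utilities, so all the probabilities can be requested in advance. Packing several counting queries into one is then a standard device (see Papadimitriou and Zachos 1983).

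The problem that the decomposition poses for $v\in V_2$ is a marginal of $\pi_{d,r}\cup\{d,v\}$, with $v$ made into a binary random node. Its *width* is the treewidth of the moral graph of these nodes and their ancestors in the tail, after the queried nodes are made pairwise adjacent. For a value node of the final value network, only $v$ is queried. Let $w$ be the largest width that occurs.

> Procedure `oneCall`$(\mathcal N)$:
>
> 1. List the probabilities $P_{\mathcal T}(\pi_v,\pi_{d,r},d)$ for all stages, all $v\in V_2$ and all configurations. Add the probabilities $P(\pi_v)$ for the final value network. Call the listed numbers $p_1,\dots,p_q$.
> 2. For each $p_j$, take a fresh copy of its pruned network. Let $v$ indicate the required configuration of $\pi_v$. Add a child $t_j$ of the queried nodes that indicates the whole event.
> 3. Let $D$ be the product of the denominators of all CPT entries in these networks. Add a constant node $h_{q+1}=0$. For $j=q,\dots,1$, add a node $h_j$ that copies $t_j$ with probability $D/(D+1)$ and copies $h_{j+1}$ otherwise.
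> 4. Call the engine for $P(h_1=1)$, and read off $p_1,\dots,p_q$.
> 5. Carry out the decomposition using (1), and return the rules and the optimal expected utility.

**Theorem 2.** *The procedure `oneCall` evaluates a narrow ID in polynomial time with one call. The call is on a BN of treewidth at most $\max(w+1,2)$.*

*Proof.* The graphs of the tails and their CPTs do not depend on any computed utility, so Step 1 is possible. Narrowness makes $q$ polynomial. We have

$$P(h_1=1)=\sum_{j=1}^q(Dp_j)(D+1)^{-j},$$

and each $Dp_j$ is an integer between 0 and $D$. These integers are the digits of the answer in base $D+1$. The denominators $P_{\mathcal T}(\pi_{d,r},d)$ in (1) are sums of the $p_j$.

The numbers in Step 5 stay short. A stage multiplies a common denominator of the current utilities by at most the product of the nonzero integers $D\,P_{\mathcal T}(\pi_{d,r},d)$, which has polynomial length. Their magnitudes are bounded by the sum of the largest absolute values of the original utility functions.

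Adding $t_j$ to a clique raises the treewidth by at most one. The chain has treewidth at most two and meets each copy in the single node $t_j$. ∎

### 4.2 Completeness

**Theorem 3.** *VALUE and ACTION are complete for $\mathrm P^{\#\mathrm P[1]}$ under polynomial-time many-one reductions. This holds even when all random and decision nodes are binary and each decision has at most one relevant parent.*

*Proof.* Membership follows from Theorem 2.

Take a language in $\mathrm P^{\#\mathrm P[1]}$ and an input to it. In polynomial time we can build two circuits. The first, $\varphi$, has $m$ inputs, and its number $N$ of satisfying assignments is the answer to the counting query. The second, $\Gamma$, reads $N$ and performs the rest of the computation. Let $\mathcal B$ consist of $m$ fair coins and the gates of $\varphi$, so that $P_{\mathcal B}(x=1)=N/2^m$.

Apply Lemma 1 to $\Gamma$. Put $k=K+2$ and

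$$c_1=\tfrac12,\qquad c_{i+1}=\tfrac12a_i\quad(1\le i\le K),\qquad c_k=\tfrac12\Big(1+\sum_ia_i\Big).$$

Condition (2) holds because the $a_i$ are superincreasing integers. The set $\Lambda_0$ is the set of subset sums shifted by $\frac12$, and $\Lambda_1=\Lambda_0\pm\frac12$.

Form the chain diagram with $\alpha=2^mE$ and $\beta=T+\frac12$. Then $z=EN+T+\frac12$. Let the integer $\Delta\ge0$ be the distance from $EN+T$ to the nearest subset sum. By Theorem 1, the actions $d_1=0$ and $d_1=1$ are worth

$$-\Delta^2\qquad\text{and}\qquad-(\Delta-\tfrac12)^2.$$

If $\Gamma$ accepts $N$, then $\Delta=0$. The optimal expected utility is 0, and only $d_1=0$ is optimal. Otherwise $\Delta\ge1$. The optimal expected utility is at most $-\frac14$, and only $d_1=1$ is optimal. ∎

Long numbers in the tables are not essential. Rescale the utilities into $[0,1]$, and round all entries to polynomially many binary digits, which preserves the gap between the two cases. Then generate each entry by a chain of unobserved nodes. Each node takes the value of one digit with probability $\frac12$ and otherwise copies its predecessor. This adds no relevant parents, and leaves only probabilities $0,\frac12,1$ and utilities $0,1$.

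**Corollary 1.** *Suppose a polynomial-time algorithm solves VALUE or ACTION with a constant number of rounds of tests. Then $\mathrm{PP}=\mathrm P^{\#\mathrm P[1]}$, and PP contains the polynomial hierarchy.*

This follows from Theorem 3 and the facts in Subsection 2.2. The construction also has a consequence when there is no inference to do.

**Corollary 2.** *Deciding whether the value of a finite-horizon Markov decision process with time-dependent data reaches a threshold is P-complete, even with two states and two actions.*

*Proof.* Membership is by backward induction. For hardness, reduce from circuit value (Ladner 1975), where the input $N$ is known. Use the construction above with $\alpha=0$ and $\beta=EN+T+\frac12$, and omit $\mathcal B$. The result is a process with states $s_i$ and actions $d_i$. Its entries are obtained by iterated addition and by multiplication, which take logarithmic space. ∎

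## 5 An example

Let $\mathcal B$ be a single root with $P(x=1)=p$. Take $k=3$, the weights $(\frac12,1,2)$, and $z=4p$. The two transitions are as follows.

| previous state and action | $P(s_2=1)$ | $f_{v_2}$ | $P(s_3=1)$ | $f_{v_3}$ |
|---|---|---|---|---|
| $0$, either action | $2/3$ | $-1$ | $4/7$ | $-4$ |
| $1$, action $+1$ | $1$ | $-2$ | $1$ | $-10$ |
| $1$, action $-1$ | $1/3$ | $0$ | $1/7$ | $2$ |

The other utilities are $-d_1/4$ and $28s_3x-16xx'$.

Suppose $d_1=0$. Then $P(s_2=1)=2/3$. Playing $d_3=+1$ gives $P(s_3=1)=6/7$ and a total of $-9+6z-z^2=-(z-3)^2$. Playing $d_3=-1$ gives $-(z-1)^2$. So $\Lambda_0=\{1,3\}$, and similarly $\Lambda_1=\{\frac12,\frac32,\frac52,\frac72\}$. For $z\in\{0,1,2,3,4\}$, the optimal first action is 0 exactly when $z$ is odd.

For general $k$, take $c_1=\frac12$, $c_i=2^{i-2}$ for $i\ge2$, and $z=2^{k-1}p$. Then $\Lambda_0$ consists of the odd integers between 0 and $2^{k-1}$. As $z$ runs through $0,1,\dots,2^{k-1}$, the unique optimal first action changes at every step. We call this ID the *parity diagram*.

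## 6 Reductions that use only tests

A deterministic reduction is *oblivious* if it does not read the CPTs of the ID. It sees everything else. It may copy the CPTs any number of times into networks of its own design, and it may compute without limit. It has *size* $s$ if each round consists of at most $s$ tests, each on a network of at most $s$ nodes.

The Shachter–Peot method is oblivious in this sense. It finds a largest posterior, installs the resulting decision rule as a CPT, and repeats.

**Theorem 4.** *In the worst case, the number of rounds that an oblivious reduction of polynomial size needs to find an optimal policy of a narrow ID is:*

1. *one, if no decision has a relevant parent;*
2. *$\Theta(\log n)$, if all relevant parents are decision nodes;*
3. *$\Theta(1+k/\log n)$, if the tables $e_d$ have bounded size;*
4. *$\Theta(k)$ in general.*

*The upper bounds are attained in polynomial time. The lower bounds in 3 and 4 hold with one binary relevant parent per decision, even if only the first action is wanted.*

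### 6.1 Upper bounds

**Cases 1 and 2.** Here $\pi_{d,2}$ is empty at every stage, so $d$ and $\pi_{d,r}$ are roots of the tail. Let $F_d$ be the part of $e_d$ contributed by the original value nodes. Each entry of $F_d$ is the expected value of a value network, obtained by fixing those roots.

A value node created by the decomposition has only decisions as parents. If it has any, it enters the tail of the last of them, say $d$, and its parents then lie in $\pi_{d,r}\cup\{d\}$. The decomposition is therefore max-sum elimination of $d_k,\dots,d_1$ from $\sum_dF_d$.

Up to an additive constant, the maximum of this sum is the optimal expected utility. Its value at an assignment, plus the same constant, is the expected utility of playing that assignment; to see this, restrict each decision to one action. It thus suffices to maximize the sum. In Case 1 each $F_d$ depends on $d$ alone, and one round of tests does so.

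In Case 2, the sets $\pi_{d,r}\cup\{d\}$ are the bags of a tree decomposition for the sum. Every tree on $k$ nodes has a binary tree decomposition of constant width and depth $O(\log k)$ (Bodlaender and Hagerup 1998). Substituting our bags for the nodes of the tree gives a decomposition of logarithmic depth whose bags still have polynomially many configurations.

Run dynamic programming on it, storing optimal assignments in place of their values. Each level compares polynomially many known assignments. The value of each is a sum of entries of the $F_d$, so one round of tests handles the level.

**Cases 3 and 4.** Let $\mathcal N_j$ be the ID in which $d_1,\dots,d_{j-1}$ are replaced by uniformly distributed random nodes with the same parents.

**Lemma 2.** *Let $j<j'$. Any optimal policy of $\mathcal N_{j'}$ extends to an optimal policy of $\mathcal N_j$ by rules for $d_j,\dots,d_{j'-1}$ that depend only on relevant parents.*

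*Proof.* By no-forgetting, the rules from $d_{j'}$ on can be chosen separately for each configuration of $\pi_{d_{j'}}$. The expected utility given that configuration does not depend on the earlier rules. Every configuration that is possible under some earlier rules has positive probability in $\mathcal N_{j'}$. Hence an optimal policy of $\mathcal N_{j'}$ is a best completion of any earlier rules.

The graph of $\mathcal N_j$ is that of the original ID. By the decomposition theorem, it has an optimal policy that uses only relevant parents. Replace the rules of that policy from $d_{j'}$ on by the given ones. ∎

In Case 3, work backwards in blocks of $\lceil\log n\rceil$ decisions. A block has polynomially many combinations of rules on relevant parents. Compare all pairs of them in one round, with earlier decisions uniform and later rules fixed. Lemma 2 shows that the winner can be kept.

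In Case 4, treat one decision per round. With the later rules fixed, the expected utility in $\mathcal N_j$ is a sum with one term for each configuration $\rho$ of $\pi_{d_j,r}$. That term depends only on the action at $\rho$. So it suffices to compare, for each $\rho$ and each pair of actions, two rules that differ only at $\rho$.

### 6.2 Lower bounds

We count how often the answer changes along a one-parameter family, in the manner of Mulmuley (1999).

**Lemma 3.** *Consider a family of IDs that differ only in the common probability $p$ of some binary roots. An oblivious reduction of size $s$ with $r$ rounds divides $[0,1]$ into at most $(2s^2+1)^r$ intervals, on each of which its output is constant. Single points count as intervals.*

*Proof.* On an interval where all earlier answers agree, the next round consists of the same tests. Each asks for the sign of a polynomial in $p$ of degree at most $s$. The nonzero polynomials have at most $s^2$ roots in total. These cut the interval into at most $2s^2+1$ intervals on which all signs are constant. ∎

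**Cases 3 and 4.** Take the parity diagram with $1+(k-1)g$ decisions. Keep $d_1$, and merge the others into $k-1$ blocks of $g$ consecutive decisions. A merged decision has $t=2^g$ actions. It observes all earlier states and decisions, and chooses the $g$ signs of its block at once. Its only relevant parent is the state preceding the block.

Every policy of the new ID is a policy of the old one, and every sequence of signs remains available. So the values in Theorem 1 are unchanged, and the optimal first action changes $t^{k-1}$ times as $p$ increases through the multiples of $t^{-(k-1)}$. Lemma 3 gives

$$r>\frac{(k-1)\log t}{\log(2s^2+1)}.$$

The input length is polynomial in $k$ and $t$. Taking $t=2$ proves Case 3, and taking $t\ge k$ proves Case 4.

**Case 2.** We use a theorem of Carstensen (1983), in the form given by Mulmuley and Shah (2001). There are acyclic graphs on $m$ vertices, with arc lengths $a_e+b_e\lambda$, in which the shortest distance from a source to a target has $m^{\Omega(\log m)}$ linear pieces as a function of $\lambda$. The coefficients are integers of polylogarithmic length.

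Add a loop of length zero at the target. Let $d_i$ choose the vertex reached after $i$ steps, with the first decision restricted to the source and the last to the target. Give step $i$ a value node whose parents are $d_{i-1}$, $d_i$ and its own unobserved root $x_i$, with $P(x_i=1)=p$. Its utility is $-a_e-b_e(\alpha x_i+\beta)$ if the step follows an arc $e$, and a large penalty otherwise. Choose $\alpha,\beta$ so that $\lambda=\alpha p+\beta$ meets the interiors of all the pieces.

The only relevant parent of $d_i$ is $d_{i-1}$, and an optimal policy gives a shortest path. No path is shortest in the interiors of two different pieces. Lemma 3 therefore gives $(2s^2+1)^r\ge m^{\Omega(\log m)}$. Since $n$ and $s$ are polynomial in $m$, we obtain $r=\Omega(\log n)$. This completes the proof of Theorem 4. ∎

**Corollary 3.** *VALUE is PP-complete for narrow IDs under each of the following restrictions: there are no relevant parents; $k$ is bounded; the tables $e_d$ have bounded size and $k=O(\log n)$.*

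*Proof.* A constant number of rounds finds an optimal policy, and one more test compares its value with $\theta$. The closure property of PP gives membership. Hardness holds already for value networks. ∎

## 7 Comparisons with previous work

### 7.1 Reductions

Zhang's method makes $k$ successive rounds of calls. Theorem 2 replaces them by one call, at the price of a larger network and a longer answer. For tests the situation is different. Theorem 4 shows that the schedule of one round per decision, used by Shachter and Peot, is optimal up to a constant factor among oblivious reductions.

Later methods find smaller subproblems than Zhang's (Lauritzen and Nilsson 2001; Pralet *et al* 2006; Lee *et al* 2021). Our lower bounds apply to any such refinement, since they concern the answer and not the way the diagram is decomposed.

### 7.2 Complexity results

For narrow IDs, earlier work gives PP-hardness from BN inference and membership in $\mathrm P^{\mathrm{PP}}$ from Zhang's algorithm. Theorem 3 locates the problem exactly. Without narrowness the problem is PSPACE-hard (Papadimitriou and Tsitsiklis 1987; Littman *et al* 2001). MAP inference, another combination of maximization and summation, is $\mathrm{NP}^{\mathrm{PP}}$-complete (Park and Darwiche 2004). We know of no earlier problem about graphical models that is complete for $\mathrm P^{\#\mathrm P[1]}$.

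The P-hardness proof of Papadimitriou and Tsitsiklis (1987) for Markov decision processes uses a state for each gate of a circuit. Corollary 2 needs two states in all. By contrast, inference along a chain without decisions takes logarithmic parallel time (Pennock 1998).

Two earlier ideas are close to Theorem 1. Balaji *et al* (2019) simulate subtraction in value iteration by carrying a common offset, and prove hardness of choosing the first action when the horizon is written in binary. Yarotsky (2017) approximates a square by repeated folding of an interval. In the chain diagram, unevenly spaced folds carry out the computation and the common offset is exactly a square. This lets a second copy of the BN cancel it, which gives hardness for the value as well as for the action.

## 8 Conclusions

Narrow IDs need exactly the power of one exact BN inference followed by polynomial-time computation. The step up from PP occurs as soon as each decision depends on one observed bit. If a reduction learns only how probabilities compare, and treats the CPTs as given, it cannot avoid a number of rounds proportional to the number of decisions.

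The results have three limits. The separation from PP for unrestricted reductions rests on an unproved complexity assumption. The unconditional bounds apply to deterministic oblivious reductions. All the lower bounds concern exact evaluation, and use gaps that are very small relative to the range of the utilities.

One case remains unclassified. When all relevant parents are decisions, Theorem 4 settles the number of rounds, but we do not know whether VALUE belongs to PP.
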